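# Exact Order and Limit Distributions of Resampled τ-Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resampled τ-estimate of regression is the best of $N$ fits to random subsets of $p$ observations out of $n$. We find its exact order of convergence for every sequence $N\to\infty$, and its limit distribution in each regime. We assume fixed $p$, carriers with second moments, a smooth symmetric unimodal error density and a curvature condition.

The order is $N^{-1/p}+n^{-1/2}$ for Lipschitz losses. It is $N^{-1/p}+n^{-1/3}$ when the first loss is a jump, unless the second loss is quadratic on the whole support of the errors. This disproves a conjecture of Adrover and Bianco.

For carriers with third moments we also study the distance to the exact estimate. For twice continuously differentiable losses it has exact order $N^{-1/p}$, and we identify its limit law. For the least median of squares it has the same order up to logarithmic factors.

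**Key Words:** Robust regression; elemental fits; least median of squares; Poisson process; cube root asymptotics.

## 1 Introduction

The least median of squares (LMS) estimate of Rousseeuw (1984), the S-estimates and the τ-estimates of Yohai and Zamar (1988) minimize nonconvex criteria and are seldom computed exactly. The usual substitute draws $N$ subsets of $p$ observations, passes a hyperplane through each, and keeps the *elemental fit* with the smallest criterion. Limit laws for the exact minimizers were obtained by Yohai and Zamar (1988), Davies (1990) and Kim and Pollard (1990). They need not describe the estimate that is computed.

Rousseeuw and Bassett (1991) studied the breakdown point of this substitute, and Hawkins (1993) its accuracy. Adrover and Bianco (1995) proved that resampled τ-estimates are consistent when $N\to\infty$. Their Theorem 4 gives the upper bound $O_p(n^{-1/2})$ for Lipschitz losses and $O_p(n^{-1/3})$ when the first loss is a jump. It assumes that some candidate already lies within $O_p(n^{-1/2})$ of the true parameter, and they suggest adding another estimate to the candidates to ensure this. They also conjecture that a smooth second loss may improve the order $n^{-1/3}$.

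Later, Adrover, Bianco and Yohai (2001) recovered the limit law of the exact estimate by following the resampling with reweighted least squares. Hawkins and Olive (2002) showed that a fixed number of subsets gives an inconsistent estimate. The order $N^{-1/p}$ for the elemental fit closest to the true parameter goes back to them. Olive and Hawkins (2007) proved that the closest of all elemental fits is within $O_p(n^{-1})$. That fit is unobservable, and in general it is not the one the criterion selects.

Here we study the selected fit, with no added candidate. Let $a_n$, equal to $n^{-1/2}$ or $n^{-1/3}$, be the order of the exact estimate. Under the conditions of Section 2 we prove the following.

- The resampled estimate has exact order $N^{-1/p}+a_n$, and we find its limit laws. It is asymptotically equivalent to the exact estimate if and only if $Na_n^p\to\infty$ (Theorem 1). The conjecture above is false, for instance for normal errors.
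- For $C^2$ losses and carriers with third moments, its distance to the exact estimate has exact order $N^{-1/p}$, up to and including the use of all subsets. We find the limit laws of the difference (Theorem 2).
- For LMS and carriers with third moments, that distance lies between the orders $N^{-1/p}$ and $N^{-1/p}\log^3n$ (Theorem 3).

We observe an i.i.d. sample $(x_i,y_i)$, $1\le i\le n$, from the model
$$y=\theta_o'x+\epsilon,$$
where $x\in\mathbb R^p$ has law $G$ and $p$ is fixed. The error $\epsilon$ is independent of $x$, with distribution function $F$ and density $f$. An intercept and discrete carriers are allowed. By equivariance we take $\theta_o=0$.

Write $P_n$ and $P$ for the empirical and true expectations, and $r(\theta)=y-x'\theta$. Given losses $\rho_1,\rho_2$ and $0<b<1$, put
$$s_n(\theta)=\inf\Big\{s>0:P_n\rho_1\Big(\frac{r(\theta)}s\Big)\le b\Big\},\qquad \tau_n^2(\theta)=s_n^2(\theta)\,P_n\rho_2\Big(\frac{r(\theta)}{s_n(\theta)}\Big),$$
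with $\tau_n=0$ if $s_n=0$. We use two conditions on a loss $\rho$.

**A1.** $\rho$ is even, Lipschitz and nondecreasing on $[0,\infty)$, $\rho(0)=0$, and $\rho(t)=1$ for all large $|t|$. Its a.e. derivative is denoted by $\psi$.

**A2.** $2\rho(t)-t\psi(t)\ge0$ a.e. Equivalently, $\rho(t)/t^2$ is nonincreasing on $(0,\infty)$.

Throughout, $\rho_1$ either satisfies A1 or is the jump $\rho_J(t)=1\{|t|>1\}$, and $\rho_2$ either satisfies A1–A2 or is identically $1$. The choice $\rho_2\equiv1$ gives $\tau_n=s_n$, that is, an S-estimate. For any $b$ we call $\rho_1=\rho_J$, $\rho_2\equiv1$ the LMS case.

Let $N=N(n)\to\infty$ with $N\le\binom np$. Independently of the data, draw $N$ distinct $p$-subsets of $\{1,\dots,n\}$ uniformly at random. For a subset $I$ whose design matrix $X_I$ is nonsingular, let $\alpha_I=X_I^{-1}y_I$. Singular subsets are discarded. If $D_n$ is the set of fits so obtained, the resampled and exact estimates are
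$$T_n=\arg\min_{\theta\in D_n}\tau_n(\theta),\qquad \hat\theta_n=\arg\min_{\theta\in\mathbb R^p}\tau_n(\theta).$$
Ties are resolved by taking the lexicographically first minimizer.

"W.h.p." means with probability tending to one. Since $\tau_n$ is lower semicontinuous, Lemmas 1 and 2(a) below show that both estimates exist w.h.p. Otherwise they are set to $0$. A sequence $X_n\ge0$ has *exact order* $\delta_n$ if $X_n/\delta_n$ and $\delta_n/X_n$ are both $O_p(1)$. The letter $C$ denotes constants not depending on $n$. All our statements also hold along subsequences.

Section 2 gives the order and the limit laws of $T_n$, and Section 3 treats $T_n-\hat\theta_n$. The lemmas are proved in the Appendix.

## 2 Asymptotic Theory

For $j=1,2$ define
$$\kappa_j=-\int_0^\infty f'\,d\rho_j,\qquad d_j=2\int_0^\infty tf(t)\,d\rho_j(t).$$
The following conditions are in force from now on.

**F1.** $f$ is even, nonincreasing on $[0,\infty)$, and has a bounded continuous derivative.

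**F2.** $E\rho_1(\epsilon)=b$ and $\kappa_1>0$.

**F3.** $E\|x\|^2<\infty$ and $Q=Exx'$ is nonsingular.

The first part of F2 only fixes the unit of scale. All three conditions follow from the hypotheses of Theorem 4 of Adrover and Bianco (1995), whose monotonicity condition on $f$ we read as monotonicity in $|t|$.

Since $f'(t)<0$ implies $f(t)>0$, we have $d_1>0$. Following Yohai and Zamar (1988), put
$$W=\frac{2E\rho_2(\epsilon)-d_2}{d_1},\qquad \rho=\rho_2+W\rho_1,\qquad \kappa=\kappa_2+W\kappa_1 .$$
Then $Wd_1=E[2\rho_2(\epsilon)-\epsilon\psi_2(\epsilon)]\ge0$. Thus $W=0$ if and only if $\rho_2(t)=kt^2$ on the support of $f$ for some $k>0$. In that case the support is bounded, and integration by parts gives $\kappa_2=k$. Hence $\kappa>0$ always.

We distinguish two cases. In each, $Y$ denotes a continuous centred Gaussian process on $\mathbb R^p$ with $Y(0)=0$.

- *Lipschitz case:* $\rho_1$ satisfies A1, or $W=0$. Here $\rho$ is Lipschitz, with derivative $\psi$. We put $a_n=n^{-1/2}$ and $Y(t)=-t'\zeta$, where $\zeta\sim\mathcal N(0,E\psi^2(\epsilon)\,Q)$. Note that $E\psi^2(\epsilon)>0$ because $\kappa>0$.
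- *Jump case:* $\rho_1=\rho_J$ and $W>0$. We put $a_n=n^{-1/3}$ and require $E(Y(t)-Y(u))^2=2f(1)W^2E|x'(t-u)|$.

Write $\|t\|_Q^2=t'Qt$ and
$$\lambda=f(0)^p\,E|\det(x_1,\dots,x_p)|.$$
This is finite and positive, since $E\det^2(x_1,\dots,x_p)=p!\det Q$. For $0<\nu<\infty$ let $\Pi_\nu$ be a Poisson process on $\mathbb R^p$ with intensity $\nu\lambda$, independent of $Y$. Put $\Pi_\infty=\mathbb R^p$. The point $V$ of $\Pi_1$ with the smallest $Q$-norm has density
$$\lambda\exp(-\lambda v_Q\|t\|_Q^p),\qquad v_Q=\operatorname{vol}\{t:\|t\|_Q\le1\}.$$

For $0<q\le1$ we need one more random set. Take a Poisson process of points $(x,u)$ with intensity $f(0)\,G(dx)\,du$, and form the hyperplanes $\{t:x't=u\}$. Any $p$ of them with linearly independent normals meet at a vertex. Keep each vertex independently with probability $q$, and call the result $\Xi_q$.

Random functions converge in the topology of uniform convergence on compact sets. Closed sets converge in the Fell topology: $A_n\to A$ means that every point of $A$ is a limit of points $t_n\in A_n$, and every cluster point of such a sequence lies in $A$.

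The first lemma describes the candidates. It is in the spirit of the Poisson limits for U-statistics of Silverman and Brown (1978).

**Lemma 1.**

*(a) If $\delta_n\to0$, $n\delta_n\to\infty$ and $N\delta_n^p\to\nu\in(0,\infty]$, then the conditional law of $D_n/\delta_n$ given the data converges in probability to the law of $\Pi_\nu$.*

*(b) If $N/\binom np\to q>0$, then $nD_n\to_d\Xi_q$. Almost surely $\Xi_q$ has a unique point of smallest $Q$-norm, and this point is not $0$.*

The second lemma describes the criterion. Its proof uses the methods of Kim and Pollard (1990) and Davies (1990).

**Lemma 2.** *Let $\tau_o^2=E\rho_2(\epsilon)$.*

*(a) $\tau_n^2(0)\to_p\tau_o^2$. For each $\eta>0$ there is $\gamma>0$ such that $\inf_{\|\theta\|\ge\eta}\tau_n^2(\theta)>\tau_o^2+\gamma$ w.h.p.*

*(b) If $\eta_n\to0$ and $\delta_n/a_n\to\infty$, then uniformly in $\|\theta\|\le\eta_n$,*
$$\tau_n^2(\theta)-\tau_n^2(0)=\kappa\|\theta\|_Q^2+o_p(\delta_n^2+\|\theta\|^2).$$

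*(c) The process $a_n^{-2}(\tau_n^2(a_nt)-\tau_n^2(0))$ converges in law to $M(t)=\kappa\|t\|_Q^2+Y(t)$.*

**Corollary 1.** *Let $m_n\to0$. Suppose that $\tilde T_n$ minimizes $\tau_n^2$, up to $o_p(a_n^2)$, over a random set containing a point $\alpha_n=O_p(m_n)$. Then $\tilde T_n=O_p(m_n+a_n)$. In particular $\hat\theta_n=O_p(a_n)$.*

**Proof:** By Lemma 2(a) and (b), $\tau_n^2(\alpha_n)\to_p\tau_o^2$, and so $\tilde T_n\to_p0$. Take $\eta_n\to0$ so slowly that both points have norm at most $\eta_n$ w.h.p. If $\delta_n/(m_n+a_n)\to\infty$, Lemma 2(b) gives $(\kappa+o_p(1))\|\tilde T_n\|_Q^2\le o_p(\delta_n^2)$. Thus $\tilde T_n=o_p(\delta_n)$ for every such sequence $\delta_n$, which is the claim. □

We use the following form of the argmin theorem.

**Lemma 3.** *Let $(M_n,A_n)\to_d(M_\infty,A)$, where $A_n$ and $A$ are random closed sets. Assume that $M_\infty$ is continuous and a.s. has at most one minimizer over $A$. Suppose that $t_n=O_p(1)$, $t_n\in A_n$ w.h.p., and $M_n(t_n)\le\inf_{A_n}M_n+o_p(1)$. Then the minimizer exists a.s. and $t_n\to_d\arg\min_AM_\infty$. The convergence is joint for several such sequences whose pairs $(M_n,A_n)$ converge jointly.*

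We can now state the first main result.

**Theorem 1.** *Under F1–F3, $\|T_n\|$ has exact order $N^{-1/p}+a_n$. Moreover, $T_n-\hat\theta_n=o_p(a_n)$ if and only if $Na_n^p\to\infty$. Suppose that $Na_n^p\to\nu\in[0,\infty]$.*

*(a) If $\nu=0$, then $N^{1/p}T_n\to_dV$.*

*(b) If $\nu>0$, then $a_n^{-1}(T_n,\hat\theta_n)\to_d(U_\nu,U_\infty)$, where*
$$U_\nu=\arg\min_{t\in\Pi_\nu}\{\kappa\|t\|_Q^2+Y(t)\}.$$

**Proof:** By passing to subsequences we may assume throughout that $\nu$ exists. Put $\delta_n=\max(N^{-1/p},a_n)$. By Lemma 1(a), $D_n$ contains a point of norm $O_p(\delta_n)$. Hence $T_n=O_p(\delta_n)$ by Corollary 1.

(a) Here $\delta_n=N^{-1/p}$ for large $n$, and $\delta_n/a_n\to\infty$. By Lemma 2(b), $\delta_n^{-2}(\tau_n^2(\delta_nt)-\tau_n^2(0))$ converges to $\kappa\|t\|_Q^2$. Since $D_n/\delta_n\to_d\Pi_1$, Lemma 3 gives the claim.

(b) The process in Lemma 2(c) depends only on the data, and Lemma 1(a) is conditional on the data. So this process and $D_n/a_n$ converge jointly to the independent pair $(M,\Pi_\nu)$.

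By Lemma 2.6 of Kim and Pollard (1990), a continuous Gaussian process on a σ-compact metric space a.s. has at most one minimizer if its increments between distinct points have positive variance. This applies to $M$ on $\mathbb R^p$ and, conditionally on $\Pi_\nu$, to $M$ on $\Pi_\nu$. Now apply Lemma 3 to the sets $D_n/a_n$ and $\mathbb R^p$.

To obtain the exact order we check that the limits are a.s. nonzero. For $\nu<\infty$ they are points of a Poisson process. In the Lipschitz case $U_\infty=Q^{-1}\zeta/(2\kappa)$ is a nondegenerate normal vector. In the jump case the restriction of $Y$ to a ray is a nondegenerate Brownian motion. By the law of the iterated logarithm at $0$, $M$ takes negative values, so $U_\infty\ne0$.

Finally, if $\nu=\infty$, part (b) gives $T_n-\hat\theta_n=o_p(a_n)$. If $0<\nu<\infty$, then $U_\infty\notin\Pi_\nu$ a.s. by independence, so $U_\nu\neq U_\infty$. If $\nu=0$, then $\|T_n\|/a_n\to_p\infty$ while $\hat\theta_n=O_p(a_n)$. □

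**Corollary 2.**

*(a) In the Lipschitz case, if $N/n^{p/2}\to\nu\in(0,\infty]$, then*
$$n^{1/2}T_n\to_dZ+\nu^{-1/p}V,\qquad Z\sim\mathcal N\Big(0,\frac{E\psi^2(\epsilon)}{4\kappa^2}Q^{-1}\Big),$$
*with $Z$ and $V$ independent.*

*(b) In the jump case, if $N/n^{p/3}\to\infty$, then*
$$n^{1/3}T_n\to_d\Big(1+\frac{\kappa_2}{W\kappa_1}\Big)^{-2/3}U_{\rm LMS},$$
*where $U_{\rm LMS}$ is the limit of $n^{1/3}\hat\theta_n$ in the LMS case with the same $b$.*

**Proof:** (a) Up to an additive constant, $M(t)=\kappa\|t-U_\infty\|_Q^2$. Given $U_\infty$, the set $\Pi_\nu-U_\infty$ has the law of $\nu^{-1/p}\Pi_1$.

(b) We have $M(t)/W=A\kappa_1\|t\|_Q^2+Y(t)/W$, where $A=1+\kappa_2/(W\kappa_1)$. The law of $Y/W$ does not depend on $\rho_2$, and $A=1$ for LMS. The processes $Y(c\,\cdot)$ and $c^{1/2}Y$ have the same law, so the substitution $t=A^{-2/3}u$ gives the claim. □

**Remark 1.** Corollary 2 settles the conjecture in Remark 3 of Adrover and Bianco (1995). Let $\rho_1=\rho_J$, let $\rho_2$ satisfy A1–A2, and take $N\ge n^{p/2}$. Their hypothesis on the candidates then holds by Lemma 1(a). The exact order is $n^{-1/2}$ if $\rho_2$ is proportional to $t^2$ on the support of $f$. Otherwise, and in particular for any errors with unbounded support, it is $n^{-1/3}$. The second loss then only multiplies the LMS limit by a constant.

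**Remark 2.** The proof of Theorem 1 only requires minimization up to $o_p(a_n^2)$. For $\rho_1=\rho_2=\rho_J$, equation (7) below gives $\tau_n^2=s_n^2(b+O(n^{-1}))$, so this choice behaves as LMS. Thus all three cases of Theorem 4 of Adrover and Bianco (1995) are covered, and that theorem is Corollary 1 with $m_n=n^{-1/2}$.

**Remark 3.** Three similar regimes were found by Tang, Banerjee and Kosorok (2012) for current status data on a deterministic grid. Here the grid is random and is built from the same data as the criterion.

## 3 Distance to the Exact Estimate

When $Na_n^p\to\infty$, Theorem 1 does not give the size of $T_n-\hat\theta_n$. To find it we need the configuration of the candidates near the random point $\hat\theta_n$, at scales as small as $1/n$. We speak of the *$C^2$ case* when $\rho_1$ and $\rho_2$ are twice continuously differentiable on $\mathbb R$. The bisquare losses are an example.

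**Lemma 4.**

*(a) In the $C^2$ case, if $\eta_n\to0$, then uniformly in $\|\theta\|\le\eta_n$,*
$$\tau_n^2(\theta)-\tau_n^2(\hat\theta_n)=(\kappa+o_p(1))\|\theta-\hat\theta_n\|_Q^2 .$$

*(b) Assume $E\|x\|^3<\infty$, and either the $C^2$ case or the LMS case. If $N=o(n^p)$, then $N^{1/p}(D_n-\hat\theta_n)\to_d\Pi_1$. If $N/\binom np\to q>0$, then $n(D_n-\hat\theta_n)\to_d\Xi_q$.*

**Theorem 2.** *Assume F1–F3, $E\|x\|^3<\infty$ and the $C^2$ case. Then $\|T_n-\hat\theta_n\|$ has exact order $N^{-1/p}$.*

*(a) If $N=o(n^p)$, then $N^{1/p}(T_n-\hat\theta_n)\to_dV$.*

*(b) If $N/\binom np\to q>0$, then $n(T_n-\hat\theta_n)$ converges in law to the point of $\Xi_q$ with the smallest $Q$-norm.*

**Proof:** Let $h=N^{-1/p}$ in (a) and $h=1/n$ in (b). Both estimates are consistent, so Lemma 4 gives
$$\|T_n-\hat\theta_n\|_Q\le(1+o_p(1))\min_{\alpha\in D_n}\|\alpha-\hat\theta_n\|_Q=O_p(h).$$
It also shows that $h^{-2}(\tau_n^2(\hat\theta_n+ht)-\tau_n^2(\hat\theta_n))$ converges to $\kappa\|t\|_Q^2$. Lemma 3 with $A_n=(D_n-\hat\theta_n)/h$ proves (a) and (b). Both limits are a.s. nonzero, so the exact order follows by taking subsequences along which $N/\binom np$ converges. □

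These limits do not depend on the losses.

The LMS criterion has no quadratic approximation at small scales. Its place is taken by the next lemma, which says that all near-minimizers are close to each other. The proof perturbs the data so that the minimizer stays fixed and its distant competitors become worse. Related ideas underlie the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the fluctuation bounds of Chatterjee (2019).

**Lemma 5.** *In the LMS case, suppose that $n\delta_n/\log n\to\infty$, $\ell_n\to0$ and $\ell_n/(n\delta_n^2\log n)\to\infty$. Then w.h.p.*
$$\inf_{\|\theta-\hat\theta_n\|\ge\ell_n}s_n(\theta)>s_n(\hat\theta_n)+\delta_n .$$

We also need the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). For a VC class of sets, with probability at least $1-1/n$, every $S$ in the class satisfies
$$|P_nS-PS|\le C\Big\{\Big(\frac{PS\,\log n}{n}\Big)^{1/2}+\frac{\log n}n\Big\},\tag{1}$$
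where $C$ depends only on the VC dimension.

**Theorem 3.** *Assume F1–F3, $E\|x\|^3<\infty$ and the LMS case. Then*
$$\|T_n-\hat\theta_n\|=O_p\big(N^{-1/p}\log^2n+n^{-1}\log^3n\big)\qquad\text{and}\qquad \frac{N^{-1/p}}{\|T_n-\hat\theta_n\|}=O_p(1).$$

**Proof:** Put $h=N^{-1/p}$, and let $\alpha_n$ be the point of $D_n$ closest to $\hat\theta_n$. By Lemma 4(b), $\|\alpha_n-\hat\theta_n\|$ has exact order $h$. This proves the second claim.

If $h\ge n^{-1/3}$, the first claim follows from Theorem 1 and Corollary 1. So assume $h\le n^{-1/3}$, and put
$$\hat s=s_n(\hat\theta_n),\qquad e_n=\Big(\frac{h\log n}n\Big)^{1/2}+\frac{\log n}n .$$
Let $\ell_n\to0$ be any sequence with $\ell_n/(ne_n^2\log n)\to\infty$. Choose $\delta_n$ with $\delta_n/e_n\to\infty$ so slowly that Lemma 5 applies.

Let $B(\theta,s)=\{|r(\theta)|\le s\}$. Near $(0,1)$, the function $PB(\theta,s)$ has $s$-derivative at least $d_1/2$ and $\theta$-gradient $O(\|\theta\|)$, by (2) below. Both $\alpha_n$ and $\hat\theta_n$ are $O_p(n^{-1/3})$, and $n^{-1/3}h\le(h/n)^{1/2}$. Therefore
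$$PB(\alpha_n,\hat s+\delta_n)-PB(\hat\theta_n,\hat s)\ge d_1\delta_n/2-O_p(e_n).$$

The symmetric difference of these two bands has probability $O_p(h+\delta_n)$. By (1), applied to differences of bands, replacing $P$ by $P_n$ changes the left side by $o_p(\delta_n)$. So w.h.p. the first band contains at least as many observations as the second, and
$$s_n(T_n)\le s_n(\alpha_n)\le\hat s+\delta_n .$$
By Lemma 5, $\|T_n-\hat\theta_n\|<\ell_n$ w.h.p. Since $\ell_n$ was arbitrary, $\|T_n-\hat\theta_n\|=O_p(ne_n^2\log n)$, which is the first claim. □

**Remark 4.** In particular, the algorithm that uses all $p$-subsets comes within $O_p(n^{-1}\log^3n)$ of the exact LMS estimate, and only the logarithmic factor can be improved. We do not know whether it can be removed. Theorems 2 and 3 do not cover losses that are merely Lipschitz, nor $\rho_1=\rho_J$ with a nonconstant $\rho_2$. For those cases we have only Theorem 1.

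## 4 Appendix

**Proof of Lemma 1.** (a) Write $\delta=\delta_n$, and let $B$ be a nonempty finite union of cubes, with volume $|B|$. Given a nonsingular $X_I$, the fit $\alpha_I$ has density $|\det X_I|\prod_{i\in I}f(x_i't)$. By dominated convergence,
$$P(\alpha_I\in\delta B)=\delta^p(\lambda|B|+o(1)).$$
The event $\alpha_I\in\delta B$ forces $|\epsilon_i|\le C\delta\|x_i\|$ for all $i\in I$. These are independent events of probability $O(\delta)$. Hence, if $|I\cap J|=k$, both $\alpha_I$ and $\alpha_J$ lie in $\delta B$ with probability $O(\delta^{2p-k})$.

Let $q_n$ be the proportion of all $m=\binom np$ subsets whose fit lies in $\delta B$. The proportion of pairs $(I,J)$ with $|I\cap J|=k$ is $O(n^{-k})$. Therefore
$$\operatorname{Var}(q_n/\delta^p)\le C\sum_{k=1}^p(n\delta)^{-k}\to0,$$
and $q_n/\delta^p\to_p\lambda|B|$.

Given the data, $D_n$ misses $\delta B$ with probability
$$\prod_{j=0}^{N-1}\Big(1-\frac{mq_n}{m-j}\Big)_+\le e^{-Nq_n}.$$
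If $\nu=\infty$, this tends to $0$ in probability. If $\nu<\infty$, then $N/m\to0$ and the product tends to $e^{-\nu\lambda|B|}$.

By inclusion and exclusion, these probabilities determine the joint law of the cubes of a finite grid that are hit by $D_n/\delta$. The cubes hit determine the set inside the grid up to the mesh size. Letting the grid grow and the mesh shrink proves (a).

(b) Fix $K$ and let $E_K=\{(x,u):|u|\le K\|x\|\}$. The i.i.d. points $(x_i,n\epsilon_i)$ have total mean measure $f(u/n)\,G(dx)\,du$. On $E_K$ this converges in total variation to the finite measure $f(0)\,G(dx)\,du$. So the points in $E_K$ converge in total variation to the corresponding Poisson process.

The set $nD_n\cap\{\|t\|\le K\}$ is determined by these points and by which of their $p$-subsets were drawn. For any fixed number of distinct subsets, the indicators of being drawn converge to independent Bernoulli variables with mean $q$. Hence $nD_n\to_d\Xi_q$, and $\Xi_q$ is locally finite.

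The Poisson points with $j\le u<j+1$ produce a retained vertex with a fixed positive probability, independently for different integers $j$. So $\Xi_q$ is a.s. nonempty. Given the normals of the points in a slab $|u|\le j$, their values $u$ have a joint density. Hence a.s. no vertex is $0$, and vertices from different subsets have different $Q$-norms. □

**Proof of Lemma 2.** We use two results from van der Vaart and Wellner (1996).

(E1) For a VC-subgraph class with envelope $\bar g$,
$$E\sup_g|(P_n-P)g|\le Cn^{-1/2}(P\bar g^2)^{1/2},$$
where $C$ depends only on the VC index (Theorems 2.6.7 and 2.14.1).

(E2) Let $\{g_{n,t}\}$ be classes of bounded VC index, indexed by a compact subset of a Euclidean space, with envelopes $\bar g_n$. Suppose that $P\bar g_n^2=O(1)$ and that $P\bar g_n^21\{\bar g_n>\gamma\sqrt n\}\to0$ for every $\gamma>0$. Suppose also that $\sup_{\|t-u\|\le\gamma_n}P(g_{n,t}-g_{n,u})^2\to0$ whenever $\gamma_n\to0$. If the covariances converge, then $\sqrt n(P_n-P)g_{n,t}$ converges in law to a continuous centred Gaussian process (Theorem 2.11.22).

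Our functions are monotone transforms of the absolute values of members of a finite-dimensional vector space, possibly minus a fixed function. They form VC-subgraph classes by Lemmas 2.6.15 and 2.6.18 of the same book.

*Step 1: expectations.* Let $R_j(\theta,s)=P\rho_j(r(\theta)/s)$. Unless $\rho_j\equiv1$,
$$R_j(\theta,s)=\int_0^\infty E\big[F(x'\theta-su)+F(-x'\theta-su)\big]\,d\rho_j(u).\tag{2}$$
By F1 and F3, $R_j$ is twice continuously differentiable, and Lipschitz in $s$ uniformly in $\theta$. As a function of $\theta$ it is even and nondecreasing along rays from $0$. At $(0,1)$ its $s$-derivative is $-d_j$ and its $\theta$-Hessian is $2\kappa_jQ$.

By the choice of $W$, the function $H=s^2R_2+W(R_1-b)$ has zero gradient at $(0,1)$. So, for some constant $c_1$,
$$H(\theta,s)=\tau_o^2+\kappa\|\theta\|_Q^2+c_1(s-1)^2+o(\|\theta\|^2+(s-1)^2).\tag{3}$$

*Step 2: fluctuations.* Let $L=1+\|x\|$. Suppose that $s,\tilde s\in[\frac12,\frac32]$, $\|\theta-\tilde\theta\|\le h$ and $|s-\tilde s|\le h$. Then
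$$\Big|\rho_j\Big(\frac{r(\theta)}s\Big)-\rho_j\Big(\frac{r(\tilde\theta)}{\tilde s}\Big)\Big|\le\begin{cases}ChL&\text{if $\rho_j$ is Lipschitz,}\\ 1\{\,||r(\theta)|-s|\le hL\,\}&\text{if }\rho_j=\rho_J.\end{cases}\tag{4}$$
The right sides have $L^2(P)$ norms $O(h)$ and $O(h^{1/2})$ respectively. Put
$$Z_j=(P_n-P)\rho_j(\epsilon),\qquad \Delta_j(\theta,s)=(P_n-P)\big[\rho_j(r(\theta)/s)-\rho_j(\epsilon)\big],\qquad\Delta=\Delta_2+W\Delta_1 .$$
By (E1), $P_n\rho_j(r(\theta)/s)-R_j(\theta,s)\to_p0$ uniformly in all $(\theta,s)$. By (E1) and (4), $\Delta_j=o_p(n^{-1/2})$ uniformly on shrinking neighbourhoods of $(0,1)$.

In the same way, for $a_n\le h\le\frac12$, the expected supremum of $|\Delta|$ over $\max(\|\theta\|,|s-1|)\le h$ is at most $Cha_n$. Summing over dyadic shells gives, for $\delta\ge a_n$,
$$E\sup_{\|\theta\|,\,|s-1|\le1/2}\ \frac{|\Delta(\theta,s)|}{\delta^2+\|\theta\|^2+(s-1)^2}\le\frac{Ca_n}\delta.\tag{5}$$

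*Step 3: the lower bound in (a).* We may take $\eta$ small. By Step 1 and $\kappa_1>0$, $\inf_{\|\theta\|\ge\eta}R_1(\theta,1)>b$. The same holds with $1$ replaced by some $s_\eta>1$. Hence w.h.p. $s_n(\theta)\ge s_\eta$ for all $\|\theta\|\ge\eta$. Since $s^2\rho_2(r/s)$ is nondecreasing in $s$,
$$\inf_{\|\theta\|\ge\eta}\tau_n^2(\theta)\ge\inf_{\|\theta\|\ge\eta}s_\eta^2R_2(\theta,s_\eta)-o_p(1).\tag{6}$$

If $W>0$, the infimum on the right of (6) is at least $s_\eta^2R_2(0,s_\eta)$. This exceeds $\tau_o^2$, because $s^2R_2(0,s)$ is nondecreasing with derivative $Wd_1>0$ at $1$. If $W=0$, that infimum is at least $\inf_{\|\theta\|\ge\eta}R_2(\theta,1)$, which exceeds $\tau_o^2$ because $\kappa_2>0$.

*Step 4: the scale.* Whenever $s_n(\theta)>0$,
$$b-\frac{p+1}n\le P_n\rho_1\big(r(\theta)/s_n(\theta)\big)\le b,\tag{7}$$
with equality on the right if $\rho_1$ is continuous. For $\rho_J$, the reason is that a.s. no $(\theta,s)$ satisfies $|r_i(\theta)|=s$ for $p+2$ indices. Indeed, the corresponding errors would lie in one of finitely many proper subspaces of $\mathbb R^{p+2}$ determined by the carriers.

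From now on all remainders are uniform in $\|\theta\|\le\eta_n$, and $s=s_n(\theta)$. Uniform convergence and $d_1>0$ give $s\to_p1$. Then (7) gives
$$O(n^{-1})=-d_1(s-1)+Z_1+o_p(|s-1|+\|\theta\|+n^{-1/2}).$$
With $\sigma_n=Z_1/d_1=O_p(n^{-1/2})$, this yields
$$s_n(\theta)-1=\sigma_n+o_p(n^{-1/2}+\|\theta\|).\tag{8}$$

*Step 5: the criterion.* By (7), $W(P_n\rho_1(r(\theta)/s)-b)$ is zero in the Lipschitz case and $O(n^{-1})=o(a_n^2)$ in the jump case. Adding it to $\tau_n^2(\theta)$ gives
$$\tau_n^2(\theta)=H(\theta,s)+s^2Z_2+WZ_1+\Delta(\theta,s)+(s^2-1)\Delta_2(\theta,s)+o(a_n^2).$$
By (8), up to errors $o_p(n^{-1}+\|\theta\|^2)$, we may replace $(s-1)^2$ by $\sigma_n^2$, $s^2Z_2$ by $(1+2\sigma_n)Z_2$, and $(s^2-1)\Delta_2$ by $0$. Using (3),
$$\tau_n^2(\theta)=c_n+\kappa\|\theta\|_Q^2+\Delta(\theta,s_n(\theta))+o_p(a_n^2+\|\theta\|^2),\tag{9}$$
where $c_n=\tau_o^2+o_p(1)$ does not depend on $\theta$. This completes (a). Part (b) follows from (5), (8) and (9).

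*Step 6: part (c).* Write $a_n^{-2}\Delta(a_nt,1+a_nv)=Y_n(t,v)=\sqrt n(P_n-P)g_{n,t,v}$, where
$$g_{n,t,v}=\frac{\rho\big(r(a_nt)/(1+a_nv)\big)-\rho(\epsilon)}{\sqrt n\,a_n^2}.$$
On compact sets of $(t,v)$, (4) provides the envelope $CL$ in the Lipschitz case. In the jump case it provides the envelope $Cn^{1/6}1\{||\epsilon|-1|\le Ca_nL\}+Cn^{-1/6}L$. The envelope and increment conditions of (E2) follow from (4) and $EL^2<\infty$. By (8), $(s_n(a_nt)-1)/a_n=\sigma_n/a_n+o_p(1)$ uniformly on compact sets.

In the Lipschitz case, $g_{n,t,v}\to-\psi(\epsilon)(x't+\epsilon v)$ in $L^2(P)$ by dominated convergence. So $Y_n$ converges to a process linear in $(t,v)$. In particular $Y_n(t,v)-Y_n(0,v)-Y_n(t,0)\to_p0$ uniformly on compact sets. Also $\sigma_n/a_n=O_p(1)$.

In the jump case, $\sigma_n/a_n\to_p0$, the means $Pg_{n,t,v}$ tend to $0$, and the contribution of $\rho_2$ tends to $0$ in $L^2(P)$. The indicators differ only for $\epsilon$ near $\pm1$, so
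$$P(g_{n,t,v}-g_{n,u,w})^2\to W^2f(1)\,E\big[\,|x'(t-u)+(v-w)|+|x'(t-u)-(v-w)|\,\big].$$
Since $g_{n,0,0}=0$, the covariances converge.

In both cases (9) and asymptotic equicontinuity show that the process in (c) equals $\kappa\|t\|_Q^2+Y_n(t,0)+o_p(1)$, and $Y_n(\cdot,0)\to_dY$. □

**Proof of Lemma 3.** Use Prohorov's theorem and the almost sure representation theorem (van der Vaart and Wellner (1996), Theorems 1.3.9 and 1.10.4). Along a subsequence of any given subsequence, we may assume that a.s. $M_n\to M_\infty$, $A_n\to A$, $t_n\to t$ and the minimization error tends to $0$. Then $t\in A$. Each $u\in A$ is a limit of points $u_n\in A_n$, so
$$M_\infty(t)=\lim M_n(t_n)\le\lim M_n(u_n)=M_\infty(u).$$
Thus $t$ is the unique minimizer. The same argument applies to several sequences at once. □

**Proof of Lemma 4.** (a) For $\xi=(\theta,s)$ put $u=r(\theta)/s$ and
$$W_n(\xi)=\frac{P_n[2\rho_2(u)-u\psi_2(u)]}{P_n[u\psi_1(u)]},\qquad \Psi_n(\xi)=\begin{pmatrix}s\,P_n\big[(\psi_2(u)+W_n(\xi)\psi_1(u))\,x\big]\\ P_n\rho_1(u)-b\end{pmatrix}.$$
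Near $(0,1)$, $\Psi_n$ is w.h.p. a fixed smooth function of $s$ and of the averages
$$P_n[\varphi(u)k(x)],\qquad\varphi(u)\in\{\rho_j(u),\psi_j(u),u\psi_j(u)\},\tag{10}$$
where $k(x)$ is $1$ or a coordinate of $x$.

Each $\varphi'$ is continuous with compact support. So the integrands in (10) and their $\xi$-derivatives are continuous in $\xi$ and bounded by $C(1+\|x\|)^2$. Apply the uniform law of large numbers, together with the symmetry of $f$ and $E\psi_j'(\epsilon)=2\kappa_j$. The Jacobian matrix then satisfies
$$\Psi_n'(\xi)\to_p\begin{pmatrix}-2\kappa Q&0\\0&-d_1\end{pmatrix}\tag{11}$$
uniformly on shrinking neighbourhoods of $(0,1)$.

Enlarge $\eta_n$ if necessary, so that $\|\hat\theta_n\|<\eta_n$ w.h.p. By (8) and the implicit function theorem, w.h.p. $s_n$ is continuously differentiable on $\|\theta\|\le\eta_n$, with gradient $-P_n[\psi_1(u)x]/P_n[u\psi_1(u)]=o_p(1)$. Differentiating $\tau_n^2$ shows that $-\nabla\tau_n^2(\theta)$ is the first block of $\Psi_n(\theta,s_n(\theta))$. By (11), the Hessian of $\tau_n^2$ is $2\kappa Q+o_p(1)$ uniformly on this ball. Taylor's formula at $\hat\theta_n$ proves (a).

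We also record that $\hat\xi=(\hat\theta_n,s_n(\hat\theta_n))$ satisfies $\Psi_n(\hat\xi)=0$ w.h.p., and that $\hat\xi-(0,1)=O_p(n^{-1/2})$ by (8).

(b) Let $h=N^{-1/p}$ for the first statement and $h=1/n$ for the second. By Lemma 1, $D_n/h$ has the stated limit. If $h/a_n\to\infty$, then $\hat\theta_n/h\to_p0$ and we are done. By passing to subsequences we may therefore assume $h=O(a_n)$.

Put $\eta=Ka_n$, and call observation $i$ *central* if $|\epsilon_i|\le\eta\|x_i\|$. A star marks quantities computed after all central errors have been replaced by $0$. Let $\mathcal F$ be the σ-field generated by the carriers, the drawn subsets, the set of central indices and the noncentral errors.

*Step 1: estimates for fixed $K$.* Given $\mathcal F$, the central errors are independent, with densities proportional to $f$ on $[-\eta\|x_i\|,\eta\|x_i\|]$. Let $H_i$ be the Hellinger distance between this law and the uniform law on the same interval. The function $w_f(z)=\sup_{|e|\le z}|f'(e)|$ is bounded, and it tends to $0$ as $z\to0$ because $f'(0)=0$. We have $H_i\le C\eta\|x_i\|\,w_f(\eta\|x_i\|)$. Since $n\eta^3\le K^3$, dominated convergence gives
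$$E\sum_{i\text{ central}}H_i^2\le Cn\eta^3E\big[\|x\|^3w_f^2(\eta\|x\|)\big]\to0.\tag{12}$$
The third moment also gives $\max_i\|x_i\|=o_p(n^{1/3})$, so
$$\eta\,\big(1+\max_i\|x_i\|\big)\to_p0.\tag{13}$$

In the $C^2$ case we claim in addition that, on $B_n=\{\|\theta\|\le\eta,\ |s-1|\le\eta\}$,
$$\sup_{B_n}\|\Psi_n-\Psi_n^*\|=o_p(n^{-1}).\tag{14}$$
It suffices to prove this for each average in (10). Put $w(z)=\sup_{|e|\le z}|\varphi'(e)-\varphi'(0)|$. For central $i$ and $\xi\in B_n$,
$$\Big|\varphi\Big(\frac{\epsilon_i-x_i'\theta}s\Big)-\varphi\Big(\frac{-x_i'\theta}s\Big)-\frac{\epsilon_i\varphi'(0)}s\Big|\le2|\epsilon_i|\,w(4\eta\|x_i\|).$$
So $n$ times the change in the average is at most
$$2|\varphi'(0)|\,\Big|\sum_{\rm central}\epsilon_ik(x_i)\Big|+2\sum_{\rm central}|\epsilon_ik(x_i)|\,w(4\eta\|x_i\|).$$

Now $E[|\epsilon|1\{|\epsilon|\le\eta\|x\|\}\mid x]\le f(0)\eta^2\|x\|^2$ and $n\eta^2=K^2$. Hence the second sum has mean at most $CE[(1+\|x\|)^3w(4\eta\|x\|)]\to0$. In the first sum, the terms with $\|x_i\|\le A$ are centred and have total variance $O(n\eta^3)\to0$. The remaining terms have total $L^1$ norm at most $CE[(1+\|x\|)^31\{\|x\|>A\}]$, which is small for large $A$. This proves (14).

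Relations (12)–(14) hold for every fixed $K$. By a diagonal argument they also hold for some sequence $K=K_n\to\infty$, which we now fix.

*Step 2: an $\mathcal F$-measurable $\theta^*$ with $\theta^*-\hat\theta_n=o_p(n^{-1})$.* In the $C^2$ case, let $\xi^*=(\theta^*,s^*)$ be the first minimizer of $\|\Psi_n^*\|$ on $B_n$. Put $\xi^*=(0,1)$ if $\Psi_n^*$ is not defined on all of $B_n$. W.h.p. $\hat\xi\in B_n$ and $\Psi_n(\hat\xi)=0$, and then
$$\|\Psi_n(\xi^*)-\Psi_n(\hat\xi)\|\le2\sup_{B_n}\|\Psi_n-\Psi_n^*\|.$$
Since $B_n$ is convex, (11) and (14) give $\xi^*-\hat\xi=o_p(n^{-1})$.

In the LMS case, $s_n(\theta)$ is an order statistic of the $|r_i(\theta)|$. By (8) and (13), w.h.p. for all $\|\theta\|\le\eta$ we have $s_n(\theta)>\frac12$, while the central absolute residuals are below $\frac12$ in both samples. Then $s_n^*=s_n$ on that ball. So the first minimizer $\theta^*$ of $s_n^*$ on the ball equals $\hat\theta_n$ w.h.p.

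In both cases $\|\theta^*\|\le\eta/2$ w.h.p.

*Step 3: translation.* Replace the central errors by conditionally independent uniform variables on their intervals. By (12), this changes the joint law of the errors and the variables generating $\mathcal F$ by $o(1)$ in total variation.

Let $B=\{\|t\|\le\eta/2\}$ and $\theta\in B$. Call $r_i(\theta)$ *censored* if $|r_i(\theta)|>\eta\|x_i\|/2$. We have $\alpha_I-\theta=X_I^{-1}r_I(\theta)$, and this can lie in $B$ only if no residual in $I$ is censored. Hence $(D_n-\theta)\cap B$ is a function of the carriers, the drawn subsets and the uncensored residuals with their indices. This function is the same for every $\theta$.

Noncentral residuals are always censored. A central residual is uniform on an interval of length $2\eta\|x_i\|$ that contains $[-\eta\|x_i\|/2,\eta\|x_i\|/2]$. Therefore the conditional law of $(D_n-\theta)\cap B$ given $\mathcal F$ is the same for all $\theta\in B$.

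Returning to the original errors, the laws of $(D_n-\theta^*)\cap B$ and $D_n\cap B$ differ by $o(1)$ in total variation. Since $\eta/h\to\infty$, the sets $(D_n-\theta^*)/h$ and $D_n/h$ have the same limit law. Finally $(\theta^*-\hat\theta_n)/h\to_p0$, because $h\ge1/n$. □

**Proof of Lemma 5.** Write $\delta=\delta_n$ and $\ell=\ell_n$. Here $s_n(\theta)$ is the $k$-th smallest of the $|r_i(\theta)|$, with $k=\lceil(1-b)n\rceil$.

*Step 1: localization.* By F3 there are $K,c_0>0$ such that
$$P(\|x\|\le K,\ |x'e|\ge c_0)\ge c_0\quad\text{for all unit vectors }e .$$
Put $\beta=b/4$. We have $1-F(1)=b/2$ and $f(1)>0$. So we can fix $\eta>0$ such that the interval $J=[1-(K+1)\eta,\,1+(K+1)\eta]$ satisfies
$$J\subset(\tfrac12,\tfrac32),\qquad P(\epsilon\in J)\le\beta/2,\qquad f\ge f(1)/2\ \text{ and }\ 1-F>\beta\ \text{ on }J .$$
Let $\Theta=\{\|\theta\|\le\eta\}$. For any data set, let $\hat\theta$ be the first minimizer of $s_n$ on $\Theta$, and let $\hat s=s_n(\hat\theta)$. By Lemma 2(a), it suffices to prove the claim for $\hat\theta$, with the infimum restricted to $\Theta$.

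We describe an observation by $(x,\sigma,u)$, where $\sigma=\operatorname{sign}\epsilon$ and $u=F(|\epsilon|)$. These three variables are independent, and $u$ is uniform on $(\frac12,1)$. Put
$$v(\theta,s)=u-F(s+\sigma x'\theta).$$
If $\|x\|\le K$, $\theta\in\Theta$ and $|s-1|\le\eta$, then $s\pm x'\theta\in J$, and $v(\theta,s)$ has the sign of $|r(\theta)|-s$. Define
$$\omega=\frac{c_0f(1)\ell}4,\qquad\delta'=\frac{8f(0)\delta}{c_0},\qquad\gamma_0=(n\omega\log n)^{-1/2},\qquad\gamma_1=\frac{4\delta'}\omega .$$
The hypotheses give $\omega\to0$, $n\omega/\log n\to\infty$, $\gamma_0\to0$ and $\gamma_0/\gamma_1\to\infty$. In particular $\delta'\le\omega$ for large $n$.

Let $\mathcal S$ consist of the sets $\{s\le|r(\theta)|\le\tilde s\}$ and the sets
$$\{\|x\|\le K,\ \sigma x't\ge a,\ v(\theta,s)\in I\}.$$
Here $\theta,s,\tilde s,t,a$ are arbitrary, and $I$ is one of $(0,\omega]$, $(\omega,\beta]$, $(-\delta',0)$. The functions $F(s+\sigma x'\theta)$ are monotone transforms of a finite-dimensional vector space. Hence the VC dimension of $\mathcal S$ is bounded in $n$.

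Let $A$ be the set of data for which both of the following hold:

- $\|\hat\theta\|<\eta$, $|\hat s-1|\le\eta$, and (1) holds on $\mathcal S$;
- some $\theta\in\Theta$ satisfies $\|\theta-\hat\theta\|\ge\ell$ and $s_n(\theta)\le\hat s+\delta$.

The first property holds w.h.p., so we must show that $P(A)\to0$. We do this by constructing many disjoint images of $A$, each with probability comparable to that of $A$.

*Step 2: a map that preserves the minimizer.* Let $g$ be the piecewise linear function through $(0,0)$, $(\omega,\omega)$ and $(\beta,0)$ that vanishes outside $[0,\beta]$. For $0\le\gamma\le\gamma_0$, define $\Phi_\gamma$ on $A$ by
$$u_i\mapsto u_i+\gamma\,g\big(v_i(\hat\theta,\hat s)\big)\qquad\text{if }\|x_i\|\le K,$$
leaving all other coordinates unchanged. The new values stay below $1$, because $1-F>\beta$ on $J$.

An observation that moves has $|r_i(\hat\theta)|>\hat s$, and $|\epsilon_i|>\frac12>|x_i'\theta|$ for all $\theta\in\Theta$. So the move increases its absolute residual at every $\theta\in\Theta$. Therefore $s_n$ does not decrease anywhere on $\Theta$, and it is unchanged at $\hat\theta$.

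The new set of minimizers is thus a subset of the old one and contains $\hat\theta$. Hence $\Phi_\gamma$ preserves $(\hat\theta,\hat s)$. Since $v\mapsto v+\gamma g(v)$ is strictly increasing, $\Phi_\gamma$ is injective.

*Step 3: the probability of the image.* Condition on all $x_i$ and $\sigma_i$. On $A$, consider the vectors $(x_i,\operatorname{sign}r_i(\hat\theta))$ for the indices with $|r_i(\hat\theta)|=\hat s$. They span $\mathbb R^{p+1}$. Indeed, suppose that $(t,w)$ is orthogonal to all of them. For small $|z|$, the closed band with parameters $(\hat\theta+zt,\hat s+zw)$ contains the same observations as for $z=0$. Minimality of $\hat s$ forces $w=0$, and the lexicographic rule then forces $t=0$.

Partition $A$ into finitely many measurable pieces according to a spanning set of $p+1$ such indices and their residual signs. On each piece, $(\hat\theta,\hat s)$ is a function of the $p+1$ corresponding coordinates $u_i$, and $\Phi_\gamma$ fixes those coordinates. It acts on each other coordinate by an increasing piecewise linear map that depends only on the fixed ones. By Fubini's theorem and injectivity, the volume of $\Phi_\gamma(A)$ is the integral over $A$ of
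$$\Lambda=(1+\gamma)^{n_1}\Big(1-\frac{\gamma\omega}{\beta-\omega}\Big)^{n_2}.$$
Here $n_1$ and $n_2$ count the observations with $\|x_i\|\le K$ whose value $v_i(\hat\theta,\hat s)$ lies in $(0,\omega]$ and in $(\omega,\beta]$ respectively.

Let $\pi=P(\|x\|\le K)$. On $A$, inequality (1) gives
$$|n_1-2n\pi\omega|\le C(n\omega\log n)^{1/2},\qquad|n_2-2n\pi(\beta-\omega)|\le C(n\log n)^{1/2}.$$
Use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. The leading terms cancel, and
$$\log\Lambda\ge-C\gamma(n\omega\log n)^{1/2}-C\gamma^2n\omega\ge-C .$$
Integrating over the carriers and signs, we obtain
$$P(\Phi_\gamma(A))\ge e^{-C}P(A),\qquad0\le\gamma\le\gamma_0.\tag{15}$$

*Step 4: the images are disjoint.* Suppose that $\Phi_\gamma(z)=\Phi_{\tilde\gamma}(\tilde z)$ for data sets $z,\tilde z\in A$, where $\gamma-\tilde\gamma\ge\gamma_1$. Then $z$ and $\tilde z$ have the same carriers, the same signs and the same pair $(\hat\theta,\hat s)$. They also agree at the observations with $\|x_i\|>K$.

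For the other observations write $v_i=v_i(\hat\theta,\hat s)$ in $z$, and $\tilde v_i$ in $\tilde z$. Then $\tilde v_i+\tilde\gamma g(\tilde v_i)=v_i+\gamma g(v_i)$. The map $v\mapsto v+\tilde\gamma g(v)$ is increasing with slope at most $2$, so
$$\tilde u_i-u_i\ge\gamma_1g(v_i)/2,\tag{16}$$
and $\tilde u_i=u_i$ if $g(v_i)=0$. As in Step 2, no absolute residual at a point of $\Theta$ decreases on passing from $z$ to $\tilde z$.

Since $\tilde z\in A$, there is $\theta\in\Theta$ with $\|\theta-\hat\theta\|\ge\ell$ such that at least $k$ observations of $\tilde z$ satisfy $|r(\theta)|\le\hat s+\delta$. Let $O=\{|r(\theta)|<\hat s\}$. The set $\{\hat s\le|r(\theta)|\le\hat s+\delta\}$ has probability at most $2f(0)\delta$. By (1) and $n\delta/\log n\to\infty$, for large $n$,
$$O\text{ contains at least }k-3f(0)n\delta\text{ observations of }\tilde z.\tag{17}$$

On the other hand, $O$ contains fewer than $k$ observations of $z$, because $s_n(\theta)\ge\hat s$ for $z$. Consider
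$$S=\{\|x\|\le K,\ \sigma x'(\theta-\hat\theta)\ge c_0\ell,\ -\delta'<v(\theta,\hat s)<0\}\subset O .$$
We have $PS\ge c_0\delta'$. By (1), $S$ contains at least $c_0n\delta'/2=4f(0)n\delta$ observations of $z$. For each of them, the choice of $J$ and $\omega$ gives
$$v_i-v_i(\theta,\hat s)=F(\hat s+\sigma_ix_i'\theta)-F(\hat s+\sigma_ix_i'\hat\theta)\in[2\omega,\beta/2].$$
Hence $\omega\le v_i\le\beta/2$ and $g(v_i)\ge\omega/2$. By (16), $\tilde u_i-u_i\ge\gamma_1\omega/4=\delta'$, so in $\tilde z$ this observation lies outside $O$.

No observation enters $O$ on passing from $z$ to $\tilde z$. So $O$ contains fewer than $k-4f(0)n\delta$ observations of $\tilde z$, contradicting (17).

Thus the sets $\Phi_{j\gamma_1}(A)$, for integers $0\le j\le\gamma_0/\gamma_1$, are disjoint. By (15), $P(A)\le e^C\gamma_1/\gamma_0\to0$. □
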